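# SHARP CONVERGENCE FACTORS ON CONVEX SETS FOR BiCG AND QMR WITH A GAUSSIAN SHADOW VECTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds free of projection norms and eigenvector condition numbers are derived for BiCG and QMR with a complex Gaussian shadow vector. They hold with high probability, in exact arithmetic, for every matrix with a pseudospectrum inside a compact convex set that excludes the origin. The worst-case convergence factors of both methods are determined in terms of this set and a lower bound for the convergence factor of GMRES.

**Key words.** Krylov subspace methods, Lanczos method, nonnormal matrices, random shadow vector, error bounds

**AMS subject classification.** 65F10

## 1. Introduction

This note concerns the accuracy of the Lanczos-based iterations BiCG and QMR for

$$Ax=b,$$

with an invertible matrix $A\in\mathbf C^{N\times N}$. Norms are Euclidean, $\|b\|=1$, the initial guess is zero, and arithmetic is exact.

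Hochbruck and Lubich [10, Theorems 1 and 2] proved that BiCG, QMR, FOM, and GMRES all satisfy

$$\|x-x_m\|\le\|A^{-1}P_m\|\min_{\deg p\le m,\ p(0)=1}\|p(A)b\|, \tag{1.1}$$

with a projection $P_m$ that depends on the method. If a pseudospectrum of $A$ lies in a compact convex set $E$ with $0\notin E$, then the minimum is $O(\rho^m)$, where $\rho<1$ is given by the conformal map of $E$. For later estimates of this minimum see [3, 4].

For GMRES the projection is orthogonal, and the best FOM residual up to step $m$ is within a factor $\sqrt{m+1}$ of the GMRES residual [5]. For BiCG and QMR, however, the first factor in (1.1) is not known in advance. The bounds in [1, 7, 15] likewise contain quantities produced by the Lanczos process, which depend strongly on its left starting vector, the *shadow vector* [6, 9]. A random shadow vector prevents exact breakdown [11], and a statistical model for related methods is proposed in [13]. We know of no published a priori rate for BiCG or QMR that covers general nonnormal matrices.

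For a complex Gaussian shadow vector we replace the right-hand side of (1.1), with high probability, by a power of $m$ times $\gamma(\alpha)^m$. Here $\alpha\in[0,\rho)$ is any lower bound for the mean convergence factor of GMRES over $2m$ steps, so that $\alpha=0$ is always allowed. The function $\gamma$ depends only on $E$. The bound is independent of $N$, and $A$ need not be diagonalizable.

For every $E$ and $\alpha$, the factor $\gamma(\alpha)$ is best possible for BiCG, and $\min\{1,\gamma(\alpha)\}$ is best possible for QMR. We have $\gamma(\alpha)\to\rho$ as $\alpha\to\rho$. Thus both methods match GMRES whenever the classical rate $\rho$ is sharp for GMRES. At the other end, $\gamma(0)=\max_{z,\theta\in E}|1-z/\theta|$, which may exceed one. Nothing new is claimed for FOM or GMRES.

## 2. The methods

Let $w$ be the shadow vector, and let $N_b$ be the degree of the minimal polynomial of $b$ with respect to $A$. We consider $1\le m<N_b$. We call $m$ *regular* if the Hankel matrices $(w^*A^{i+j}b)$ and $(w^*A^{i+j+1}b)$, $0\le i,j<m$, are nonsingular. This is the hypothesis of [10, Theorem 1].

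For regular $m$, the *BiCG* residual and error are $p_m(A)b$ and $p_m(A)x$, where $p_m$ has exact degree $m$, $p_m(0)=1$, and

$$w^*f(A)p_m(A)b=0\qquad\text{for }\deg f<m. \tag{2.1}$$

Condition (2.1) determines $p_m$ up to a scalar factor.

*QMR* [7] minimizes the norm of the coefficient vector of the residual with respect to the (look-ahead) Lanczos vectors, scaled to unit length. Both $b$ and $r_m^{\rm BiCG}$ are multiples of a single Lanczos vector, and hence

$$\|r_m^{\rm QMR}\|\le\sqrt{m+1}\,\min\{1,\|r_m^{\rm BiCG}\|\}. \tag{2.2}$$

If all indices up to $m$ are regular, the Lanczos vectors are normalized BiCG residuals, and the minimization gives [17]

$$r_m^{\rm QMR}=s_m^2\sum_{k=0}^m\frac{r_k^{\rm BiCG}}{\|r_k^{\rm BiCG}\|^2},\qquad s_m^{-2}=\sum_{k=0}^m\|r_k^{\rm BiCG}\|^{-2}. \tag{2.3}$$

The shadow vector enters our bounds through a single angle. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}(x,Ax,\dots,A^{2m}x)$, and put

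$$\sigma_m=\frac{\|\Pi w\|\,\|p_m(A)^2x\|}{|w^*p_m(A)^2x|}\ge1,$$

with $\sigma_m=\infty$ if the denominator vanishes. If $\deg f\le m$, then $f-f(0)p_m$ is divisible by $z$, and (2.1) yields

$$f(0)\,w^*p_m(A)^2x=w^*f(A)p_m(A)x. \tag{2.4}$$

For $f=1$ this is a known identity for the BiCG approximation of $w^*A^{-1}b$; cf. [14].

Suppose that $A-\zeta I$ is invertible and that $m$ is also regular for this matrix. Let $x_\zeta=(A-\zeta I)^{-1}b$, and let $\sigma_m(\zeta)$ be the corresponding value of $\sigma_m$, assumed finite. Since (2.1) is invariant under shifts, the shifted BiCG residual is $p_m(A)b/p_m(\zeta)$. By (2.4) and the Cauchy–Schwarz inequality,

$$|f(\zeta)|\,\|p_m(A)^2x_\zeta\|\le\sigma_m(\zeta)\,|p_m(\zeta)|\,\|f(A)p_m(A)x_\zeta\|\qquad\text{for }\deg f\le m. \tag{2.5}$$

We call $w$ *Gaussian* if its entries are independent standard complex normal variables.

## 3. Error bounds

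Let $E$ be a compact convex set with $0\notin E$, and let $E_0$ be a compact convex subset of its interior. We assume that for some $K\ge1$

$$\|(zI-A)^{-1}\|\le K\qquad\text{for all }z\notin E_0. \tag{3.1}$$

This holds, for example, if $E_0$ contains the $1/K$-neighborhood of the numerical range of $A$. Let $\phi$ map the exterior of $E$ conformally onto the exterior of the unit disk, with $\phi(\infty)=\infty$, and set $\rho=\rho(E)=1/|\phi(0)|$.

Let $\mathcal Q_n$ consist of the polynomials $q$ of exact degree $n$ with $q(0)=1$ and all zeros in the interior of $E$. For $0\le\alpha<\rho$ we define

$$\gamma(\alpha)=\sup\Big\{\max_{\partial E}|q|^{1/n}\ :\ n\ge1,\ q\in\mathcal Q_n,\ \min_{\partial E}|q|^{1/n}>\alpha\Big\}. \tag{3.2}$$

Admissible polynomials exist. Indeed, take a slightly shrunken copy $E'$ of $E$ in its interior, with $\rho(E')>\alpha$. Its Fekete polynomials, normalized at $0$, satisfy $|q|^{1/n}\to\rho(E')|\phi_{E'}|$ uniformly on $\partial E$ [12, section 5.5]. The maximum principle for $q/\phi^n$ shows that $\gamma(\alpha)\ge\rho$.

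We begin with a deterministic bound.

**THEOREM 1.** *Let $0\le\alpha<\rho$. There is a constant $C$, depending only on $E_0$, $E$, and $\alpha$, with the following property. If (3.1) holds, $m$ is regular, $\sigma_m<\infty$, and*

$$\|r_{2m}^{\rm GMRES}\|\ge\alpha^{2m}, \tag{3.3}$$

*then*

$$\|x-x_m^{\rm BiCG}\|\le(2K\sigma_m)^C\,\gamma(\alpha)^m,$$

$$\|x-x_m^{\rm QMR}\|\le\sqrt{m+1}\,(2K\sigma_m)^C\min\{1,\gamma(\alpha)\}^m.$$

*Remark.* Two ideas in the proof come from Padé approximation. Part (a) counts spurious zeros by means of a bounded analytic function, as is done for complex Jacobi matrices [2]. Part (b) is a quantitative single-step version of Gonchar's principle [8] that diagonal Padé approximants converge outside a convex set if they have no poles there.

*Proof.* Put $\Theta=2K\sigma_m\ge2$. We write $X\lesssim Y$ if $X\le\Theta^CY$ with $C$ depending only on $E_0,E,\alpha$. Enlarging $E_0$ if necessary, we may assume that it has interior points. Let $E_\epsilon$ denote its closed $\epsilon$-neighborhood, and fix $\epsilon>0$ with $E_{3\epsilon}\subset E$. By Cauchy's formula,

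$$\|f(A)\|\lesssim\max_{\partial E}|f| \tag{3.4}$$

for all polynomials $f$. In particular, $\|A\|\lesssim1$.

We first treat BiCG, and write $p=p_m$. Replacing $w$ by $\Pi w/\|\Pi w\|$ changes neither $p$ nor $\sigma_m$, so we may assume $w=\Pi w$ and $\|w\|=1$. The functions

$$F(z)=w^*(zI-A)^{-1}b,\qquad u(z)=w^*(zI-A)^{-1}p(A)^2b$$

are analytic in the exterior $\Omega$ of $E_0$, including infinity. With $h=|u(0)|=\|p(A)^2x\|/\sigma_m>0$ we have

$$\alpha^{2m}\le\|p(A)^2b\|\lesssim h,\qquad \sup_\Omega|F|\lesssim1,\qquad\sup_\Omega|u|\lesssim h. \tag{3.5}$$

The first inequality follows from (3.3), because $p^2$ competes in the minimization that defines the $2m$th GMRES iterate.

The divided difference $(p(z)-p(y))/(z-y)$ is a polynomial of degree less than $m$ in each variable. Therefore $R(z)=w^*(zI-A)^{-1}p(A)b$ equals $pF-S$ for a polynomial $S$, and (2.1) gives $u=pR$. Hence

$$u=p\,(pF-S). \tag{3.6}$$

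(a) *Few zeros of $p$ lie outside $E_\epsilon$.* Factor $p=qg$ with $q(0)=g(0)=1$, where $q$ has the $n$ zeros in $E_\epsilon$ and $g$ has the remaining $d=m-n$ zeros. Let $\Phi$ map $\Omega$ conformally onto the unit disk with $\Phi(0)=0$. By (3.6), the zeros of $g$ are zeros of $u$, counted with multiplicity. Jensen's inequality and (3.5) give

$$\prod_{g(\theta)=0}|\Phi(\theta)|^{-1}\le\frac{\sup_\Omega|u|}{|u(0)|}\lesssim1.$$

Outside $E_\epsilon$ we have $|\Phi(\theta)|\le c_0<1$ and $|\Phi(\theta)|\le C|\theta|$. The first inequality bounds $d$. The second gives $|1-z/\theta|\le C/|\Phi(\theta)|$ for bounded $z$. Thus

$$d\le C\log\Theta,\qquad |g|\lesssim1\ \text{ on any fixed bounded set}. \tag{3.7}$$

(b) *A lower bound for $q$ on $\partial E$.* Fix $z_1\in\partial E$ and a supporting line of $E$ at $z_1$. The set $E_{2\epsilon}$ has distance at least $\epsilon$ from this line. It is therefore contained in a closed disk $D$ of radius $\varrho=(\operatorname{diam}E)^2/(2\epsilon)$ that touches the line at $z_1$. Put

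$$\mu=\min_{\partial D}|q|\le|q(z_1)|.$$

Choose an affine coordinate $y$ in which $D$ is the unit disk and this minimum is attained at $y=1$. Then $E_\epsilon$, and with it the zeros $y_1,\dots,y_n$ of $q$, lie in $|y|\le1-a$, where $a=\epsilon/\varrho<1$.

By (3.6),

$$gS/q=g^2F-u/q^2.$$

Let $M=\sup_{D\setminus E_0}|g^2F|+\mu^{-2}\sup_\Omega|u|$. Then $|gS/q|\le M$ on $\partial D$, and $M\mu^2\lesssim\mu^2+h$. The Blaschke product $B(y)=\prod_j(y-y_j)/(1-\bar y_jy)$ cancels the poles of $gS/q$, so that $|gS/q|\le M/|B|$ in $D$. For $1-a<|y|<1$ it follows that

$$|u|\le\frac{2M|q|^2}{|B|}=2M\mu^2\prod_{j=1}^n\frac{|y-y_j|\,|1-\bar y_jy|}{|1-y_j|^2}. \tag{3.8}$$

For real $t$ we have $|1-\bar y_jt|=|1-y_jt|$ and

$$(t-y_j)(1-ty_j)=t(1-y_j)^2-(1-t)^2y_j.$$

At $t=1-a^2/2$, each factor in (3.8) is thus at most $t+(1-t)^2/a^2=1-a^2/4$. Each factor has Lipschitz constant at most $4/a^2$ in the unit disk. With $\lambda=1-a^2/8$ we obtain

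$$|u|\lesssim\lambda^n(\mu^2+h)\qquad\text{on the disk }D'=\{|y-t|\le a^4/32\}.$$

We return to the variable $z$. The disk $D'$ has a fixed radius and lies in a fixed bounded part of $\Omega$. It therefore contains a member of a fixed finite family of disks, and its harmonic measure at $z=0$ relative to $\Omega$ is at least some constant $\omega\in(0,1)$. The two-constants theorem [12, section 4.3] gives

$$h\le\big(\max_{D'}|u|\big)^{\omega}\big(\sup_\Omega|u|\big)^{1-\omega},$$

which is trivially true if $0\in D'$. By (3.5) we get $h\lesssim\max_{D'}|u|$, and so

$$h\lesssim\lambda^n\big(|q(z_1)|^2+h\big)\qquad\text{for all }z_1\in\partial E. \tag{3.9}$$

(c) *Conclusion.* Suppose first that $m>C_1\log\Theta$, where $C_1$ is sufficiently large in terms of the constants above. Then $n\ge m/2$, and the term $h$ on the right of (3.9) can be absorbed on the left. If $\alpha>0$, then (3.5) and (3.7) give

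$$\alpha^{2n}\lesssim\alpha^{2m}\lesssim h\lesssim\lambda^n\min_{\partial E}|q|^2 .$$

For large $C_1$ this implies $\min_{\partial E}|q|>\alpha^n$, which also holds if $\alpha=0$. Hence $q$ is admissible in (3.2), and

$$\max_{\partial E}|q|\le\gamma(\alpha)^n\le\rho^{-d}\gamma(\alpha)^m\lesssim\gamma(\alpha)^m.$$

If instead $m\le C_1\log\Theta$, then $\max_{\partial E}|q|\lesssim\rho^m\le\gamma(\alpha)^m$, because the linear factors of $q$ are uniformly bounded on $E$.

In both cases (3.4) and (3.7) yield $\|r_m^{\rm BiCG}\|\lesssim\gamma(\alpha)^m$. The two error bounds now follow from (2.2) and $\|A^{-1}\|\le K$. ∎

For a Gaussian shadow vector, $\sigma_m$ can be estimated without any information about $A$. The argument averages over one coordinate at a time, in the spirit of Wegner's estimate [16].

**THEOREM 2.** *Let $w$ be Gaussian and $1\le m<N_b$. For every invertible $A$, the index $m$ is almost surely regular, and*

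$$\mathbf E\,\sigma_m\le2(2m+1)^{5/2}. \tag{3.10}$$

*If (3.1) and (3.3) hold with $0\le\alpha<\rho$, and $0<\delta<1$, then with probability at least $1-\delta$*

$$\|x-x_m^{\rm BiCG}\|\le\Big(\frac{2Km}{\delta}\Big)^{C}\gamma(\alpha)^m,\qquad\|x-x_m^{\rm QMR}\|\le\Big(\frac{2Km}{\delta}\Big)^{C}\min\{1,\gamma(\alpha)\}^m,$$

*where $C$ depends only on $E_0$, $E$, and $\alpha$.*

*Proof.* For $k\le N_b$ and $l\in\{-1,0,1\}$, the determinant

$$\Delta_k^{(l)}=\det(w^*A^{i+j+l}b)_{i,j=0}^{k-1}$$

is a nonzero polynomial in $\bar w$ (cf. [11]). To see this for $l=0$, take a divisor of degree $k$ of the minimal polynomial of $b$. Choose $w$ so that $w^*f(A)b$ is the coefficient of $z^{k-1}$ in the remainder of $f$ modulo this divisor. The matrix is then antitriangular with unit antidiagonal. For $l=\pm1$, replace $w$ by $(A^*)^{-l}w$. Hence all these determinants are almost surely nonzero.

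Let $v_1,\dots,v_n$, $n\le2m+1$, be an orthonormal basis of the range of $\Pi$. The numbers $\xi_i=w^*v_i$ are independent standard complex normal variables. By (2.4), (2.1), and Cramer's rule,

$$G(\xi):=w^*p_m(A)^2x=w^*p_m(A)x=\Delta_{m+1}^{(-1)}/\Delta_m^{(1)}.$$

This is a quotient of polynomials in $\xi$ of degrees $m+1$ and $m$.

The polynomial $\partial p_m/\partial\xi_i$ vanishes at $z=0$. By (2.4) it does not contribute to the derivative of $w^*p_m(A)^2x$. Therefore $\partial G/\partial\xi_i=v_i^*p_m(A)^2x$, and

$$\sigma_m=\|\xi\|\,\|\nabla G\|/|G|.$$

As a function of $\xi_i$ alone, $G$ has at most $2m+1$ zeros and poles $c_j$, counted with multiplicity. Thus $|\partial_iG/G|\le\sum_j|\xi_i-c_j|^{-1}$. Since the Gaussian density is radially decreasing,

$$\mathbf E|\xi_i-c|^{-1}\le\mathbf E|\xi_i|^{-1}=\sqrt\pi<2\qquad\text{for all }c\in\mathbf C.$$

Conditioning on the other coordinates and summing over $i$, we get $\mathbf E(\sigma_m/\|\xi\|)\le2(2m+1)^2$.

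Now $\sigma_m$ depends only on $\xi/\|\xi\|$, which is independent of $\|\xi\|$, and $\mathbf E\|\xi\|^{-1}\ge n^{-1/2}$. This proves (3.10). Markov's inequality and Theorem 1 give the error bounds. ∎

## 4. Comparison with GMRES

We first describe $\gamma$ at the two ends of its domain.

**PROPOSITION 3.** *We have $\gamma(0)=\max_{z,\theta\in E}|1-z/\theta|$. For $0<\alpha<\rho$,*

$$\rho\le\gamma(\alpha)\le\rho\,\exp\big(\sqrt{8L}+L\big),\qquad L=\frac{1+\rho}{1-\rho}\,\log\frac\rho\alpha .$$

*Proof.* For $\alpha=0$ every $q\in\mathcal Q_n$ is admissible. Bounding each linear factor gives one inequality, and taking $n=1$ gives the other.

Let $\alpha>0$, let $q$ be admissible, and put $\mu=\min_{\partial E}|q|$. The function

$$H=\tfrac1n\log(|q|/\mu)-\log|\phi|$$

is harmonic and nonnegative outside $E$, including infinity. Hence $0\le H(0)=\log(\rho/\mu^{1/n})<\log(\rho/\alpha)$. Harnack's inequality in the variable $1/\phi$ gives $H(\infty)\le L$, and then $H\le(1+2/t)L$ on the curve $|\phi|=1+t$. On this curve, and therefore on $E$,

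$$\tfrac1n\log|q|\le\log\rho+t+(1+2/t)L.$$

The choice $t=\sqrt{2L}$ gives the upper bound. The lower bound was noted after (3.2). ∎

**COROLLARY 4.** *Let $W$ be a compact convex set with more than one point and $0\notin W$. For each $m$ consider a system, of any dimension, whose matrix has its numerical range in $W$. Suppose that $\|r_{2m}^{\rm GMRES}\|\ge e^{-o(m)}\rho(W)^{2m}$. For Gaussian $w$, the $m$th errors of BiCG and QMR are then at most $e^{o(m)}\rho(W)^m$ with probability at least $1-1/m$.*

*Proof.* By (3.10), $\sigma_m\le2m(2m+1)^{5/2}$ with this probability. Apply Theorem 1 with the closed $\epsilon$- and $2\epsilon$-neighborhoods of $W$ as $E_0$ and $E$, with $K=1/\epsilon$, and with $\alpha=\rho(W)-\epsilon$. Condition (3.3) holds for large $m$. As $\epsilon\to0$ we have $\rho(E)\to\rho(W)$, and Proposition 3 gives $\gamma(\alpha)\to\rho(W)$. ∎

As an illustration, take the convection-diffusion-reaction matrix $A=\operatorname{tridiag}(-2,4,-1)$, with $b=e_1$ and $N>2m$. Its eigenvector condition number grows exponentially with $N$. Its numerical range lies in the set $W$ bounded by the ellipse $4-2\zeta-1/\zeta$, $|\zeta|=1$, for which $\rho(W)=2-\sqrt2$.

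The vector with entries $(1+2^{-1/2})^j-(1-2^{-1/2})^j$ is orthogonal to the first $N-1$ columns of $A$. Since the $k$th residual lies in $\operatorname{span}(e_1,\dots,e_{k+1})$, this gives $\|r_k^{\rm GMRES}\|\ge c\,(2-\sqrt2)^k$ for $k<N$, with an absolute constant $c>0$. By Corollary 4, the $m$th errors of BiCG and QMR are at most $(2-\sqrt2+o(1))^m$ with high probability, uniformly in $N>2m$.

The next result shows that neither convergence factor in Theorem 2 can be lowered, for any $E$ and $\alpha$. It is stated for residuals, which are comparable to errors under (3.1).

**THEOREM 5.** *Let $0\le\alpha<\rho$ and $0<\beta<\gamma(\alpha)$. There are $E_0$ and $K$ such that, for every sufficiently large $m$, some system satisfies (3.1), has $\|r_k^{\rm GMRES}\|\ge\alpha^k$ for $m\le k\le2m$, and has the following property. For Gaussian $w$, with probability at least $1-1/m$,*

$$\|r_m^{\rm BiCG}\|\ge\beta^m,$$

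*and, if $\beta<1$,*

$$\max\{\|r_{m-1}^{\rm QMR}\|,\|r_m^{\rm QMR}\|\}\ge\beta^m.$$

*The matrix is the direct sum of a diagonal matrix and one bidiagonal block whose order does not depend on $m$.*

*Proof.* (a) *The system.* By (3.2) there are $q\in\mathcal Q_n$, a number $\alpha_1$, and an interior point $\theta$ of $E$ with

$$\alpha<\alpha_1<\min_{\partial E}|q|^{1/n},\qquad\beta_1:=|q(\theta)|^{1/n}>\max\{\alpha_1,\beta\}.$$

Outside $E$ we have $|q|>\alpha_1^n$, by the maximum principle for $1/q$. So the lemniscate $\Gamma=\{|q|=\alpha_1^n\}$ lies in the interior of $E$. Write $\|f\|_\Gamma=\max_\Gamma|f|$. The maximum principle for $f^n/q^k$ gives

$$|f(z)|\le\|f\|_\Gamma\,\alpha_1^{-k}|q(z)|^{k/n}\qquad\text{if }\deg f\le k\text{ and }|q(z)|\ge\alpha_1^n. \tag{4.1}$$

Fix $\tau\in(0,1)$ such that the disk $|z-\theta|\le\tau$ lies in the interior of $E$. Fix $\epsilon>0$ with $e^{-7\epsilon}\beta_1>\beta$ and, if $\beta<1$, also $e^{-7\epsilon}>\beta$. Fix an integer $\nu\ge3$ with $\nu\epsilon\ge2\log(\beta_1/\alpha_1)$. Then $\eta=e^{-\epsilon m}$ satisfies

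$$\eta^\nu\le(\alpha_1/\beta_1)^{2k}\qquad\text{for }k\le m. \tag{4.2}$$

Let $Z$ be the $\nu\times\nu$ matrix with subdiagonal $(\tau,\dots,\tau,\tau\eta^2)$ and zeros elsewhere. Let $\Lambda$ be diagonal, with $2m+1$ Fekete points of $\Gamma$ as entries. We take

$$A=\Lambda\oplus J,\qquad J=\theta I+Z,\qquad b=b'\oplus b'',\qquad b'=\frac{(1,\dots,1)^T}{\sqrt{4m+2}},\qquad b''=\frac{e_1}{\sqrt2}.$$

Then $N_b=N=2m+1+\nu$. The numerical range of $A$ lies in the convex hull of $\Gamma$ and the disk $|z-\theta|\le\tau$. Hence (3.1) holds with $E_0$ and $K$ independent of $m$.

In this proof $m$ is large, and $X\lesssim Y$ means $X\le m^CY$ with $C$ independent of $m$, $k$, and $w$. The Lagrange basis polynomials of the Fekete points are bounded by one on $\Gamma$, so that

$$\|f\|_\Gamma\lesssim\|f(\Lambda)b'\|\le\|f\|_\Gamma\qquad\text{for }\deg f\le2m. \tag{4.3}$$

By (4.1) at $z=0$, every polynomial $f$ of degree at most $k\le2m$ with $f(0)=1$ therefore satisfies

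$$\|f(A)b\|\gtrsim\|f\|_\Gamma\ge\alpha_1^k. \tag{4.4}$$

Since $\alpha_1>\alpha$, this proves the assertion about GMRES.

Put $t=e^{-\sqrt m}$ and $\zeta=\theta+t$, and split $w=w'\oplus w''$. By Theorem 2 and elementary Gaussian estimates, the following hold outside an event of probability $O(m^{-2})$. All indices $1\le k\le m$ are regular for $A$ and for $A-\zeta I$, and

$$\sigma_k,\ \sigma_k(\zeta)\le m^6,\qquad\|w\|\le m,\qquad|w''_{\nu-1}|\ge1/m,\qquad|w^*b|\ge1/m.$$

We fix such a $w$ and show that

$$\|r_k^{\rm BiCG}\|\ge\eta^3\beta_1^k\qquad\text{for }0\le k\le m. \tag{4.5}$$

For $k\le\nu$ this follows from (4.4). So let $\nu<k\le m$, and put $p=p_k$ and

$$Q=(q/\alpha_1^n)^{\lfloor(k-\nu)/n\rfloor}.$$

Then $\deg Q\le k-\nu$, $\|Q\|_\Gamma=1$, and $|Q(0)|\gtrsim\alpha_1^{-k}$. On the disk $|z-\theta|\le1/m$, the modulus $|Q|$ lies between constant multiples of $(\beta_1/\alpha_1)^k$.

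(b) *Upper bounds for $p$.* Use (2.5) with shift zero and $f=(z-\theta)^\nu Q$. Since $f(J)=0$, (4.3) gives $\alpha_1^{-k}\|p\|_\Gamma^2\lesssim\|p\|_\Gamma$. With (4.1) we obtain

$$\|p\|_\Gamma\lesssim\alpha_1^k,\qquad|p(z)|\lesssim\beta_1^k\quad\text{for }|z-\theta|\le1/m.$$

Let $T(y)=\sum_{j<\nu}a_jy^j$ be the Taylor polynomial of $p(\theta+y)$. Cauchy's estimates give

$$|a_j|\lesssim\beta_1^k,\qquad|p(\zeta)-T(t)|\lesssim t^\nu\beta_1^k,\qquad\|r_k^{\rm BiCG}\|\lesssim\beta_1^k. \tag{4.6}$$

(c) *A bound for $p(\theta)$.* For $0\le i<\nu$, let $f_i$ be $Q$ times the Taylor polynomial of degree less than $\nu$ of $(z-\theta)^i/Q(z)$ at $\theta$. Then $\deg f_i<k$ and $f_i(J)=Z^i$, and Cauchy's estimates give $\|f_i\|_\Gamma\lesssim(\alpha_1/\beta_1)^k$. By (2.1),

$$|(w'')^*Z^ip(J)b''|=|(w')^*f_i(\Lambda)p(\Lambda)b'|\lesssim(\alpha_1^2/\beta_1)^k.$$

Put $c_j=(w'')^*Z^jb''$ and $U(y)=\sum_{j<\nu}c_jy^{\nu-1-j}$. The number $(w'')^*Z^ip(J)b''=\sum_ja_jc_{i+j}$ is the coefficient of $y^{\nu-1-i}$ in $UT$. So the coefficients of $UT$ of degree less than $\nu$ are $\lesssim(\alpha_1^2/\beta_1)^k$ in modulus. The others are $\lesssim\beta_1^k$ by (4.6). In view of (4.2),

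$$|U(y)T(y)|\lesssim(\alpha_1^2/\beta_1)^k\qquad\text{for }|y|=\eta.$$

On this circle $|U|\gtrsim\eta$, because $|c_{\nu-2}\,y|\gtrsim\eta$ and all other terms of $U$ are $\lesssim\eta^2$. The maximum principle for $T$ yields

$$|p(\theta)|\lesssim\eta^{-1}(\alpha_1^2/\beta_1)^k. \tag{4.7}$$

(d) *The BiCG residual.* Now use (2.5) with shift $\zeta$ and $f=(z-\theta)^{\nu-1}Q$. On its left-hand side,

$$|f(\zeta)|\gtrsim t^{\nu-1}(\beta_1/\alpha_1)^k,\qquad\|p(A)^2x_\zeta\|\gtrsim\|p\|_\Gamma^2\ge\alpha_1^{2k}.$$

On its right-hand side, the first block of $f(A)p(A)x_\zeta$ has norm $\lesssim\alpha_1^k$, since $\zeta$ stays away from $\Gamma$. The second block equals $-t^{-1}Q(\theta)p(\theta)Z^{\nu-1}b''$. By (4.7) and $\|Z^{\nu-1}\|\le\eta^2$, its norm is $\lesssim\alpha_1^k\eta/t\le\alpha_1^k$. Therefore

$$|p(\zeta)|\gtrsim t^{\nu-1}\beta_1^k.$$

As $t$ decays faster than any power of $m$, (4.6) gives the same lower bound for $|T(t)|$, and hence for $\max_j|a_j|$. The vectors $Z^jb''$, $j<\nu$, are orthogonal and have norms $\gtrsim\eta^2$. It follows that

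$$\|r_k^{\rm BiCG}\|\ge\|p(J)b''\|\gtrsim\eta^2t^{\nu-1}\beta_1^k.$$

This proves (4.5) for large $m$, and with it the assertion about BiCG.

(e) *The QMR residual.* By (2.3) and (4.5), $s_m\gtrsim\eta^3\min\{1,\beta_1\}^m$. If $\beta_1>1$, we use $w^*r_k^{\rm BiCG}=0$ for $k\ge1$ to get

$$\|r_m^{\rm QMR}\|\ge\frac{|w^*r_m^{\rm QMR}|}{\|w\|}=\frac{s_m^2\,|w^*b|}{\|w\|}\gtrsim\eta^6.$$

If $\beta_1\le1$, we note from (2.3) that

$$s_m^{-2}r_m^{\rm QMR}-s_{m-1}^{-2}r_{m-1}^{\rm QMR}=r_m^{\rm BiCG}/\|r_m^{\rm BiCG}\|^2 .$$

Together with $s_m\le s_{m-1}$ and (4.6), this gives

$$\|r_m^{\rm QMR}\|+\|r_{m-1}^{\rm QMR}\|\ge s_m^2/\|r_m^{\rm BiCG}\|\gtrsim\eta^6\beta_1^m.$$

In both cases the assertion follows from the choice of $\epsilon$. ∎

For the disk $E=\{|z-1|\le\rho\}$, Proposition 3 gives $\gamma(0)=2\rho/(1-\rho)$. With no information about GMRES, the worst-case factors of BiCG and QMR are therefore less than one exactly when $\rho<1/3$. For GMRES, $\rho<1$ suffices.

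The slow convergence in Theorem 5 requires only a small departure from normality. Take $q(z)=1-z$, $\theta=3$, and $\alpha_1=\tau$ in the construction, with any small fixed $\tau>0$. Then $A$ is within $\tau$ of the positive definite matrix $I\oplus3I$, and GMRES gains a factor $O(\tau)$ every two steps. Yet for any fixed $\epsilon>0$ and large $m$, the $m$th BiCG residual is at least $(2e^{-7\epsilon})^m$ and the $m$th QMR residual is at least $e^{-7\epsilon m}$, with probability at least $1-1/m$. Hence the factor $\|A^{-1}P_m\|$ in (1.1) can be exponentially large for both methods, even for most shadow vectors.

## REFERENCES

[1] R. E. Bank and T. F. Chan, *An analysis of the composite step biconjugate gradient method*, Numer. Math., 66 (1993), pp. 295–319.

[2] B. Beckermann, *Complex Jacobi matrices*, J. Comput. Appl. Math., 127 (2001), pp. 17–65.

[3] B. Beckermann, *Image numérique, GMRES et polynômes de Faber*, C. R. Math. Acad. Sci. Paris, 340 (2005), pp. 855–860.

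[4] B. Beckermann and M. Crouzeix, *Faber polynomials of matrices for non-convex sets*, arXiv:1310.1356, 2013.

[5] T. Chen and G. Meurant, *Near-optimal convergence of the full orthogonalization method*, arXiv:2403.07259, 2024.

[6] J. Duintjer Tebbens and G. Meurant, *On the convergence of Q-OR and Q-MR Krylov methods for solving nonsymmetric linear systems*, BIT, 56 (2016), pp. 77–97.

[7] R. W. Freund and N. M. Nachtigal, *QMR: A quasi-minimal residual method for non-Hermitian linear systems*, Numer. Math., 60 (1991), pp. 315–339.

[8] A. A. Gonchar, *On uniform convergence of diagonal Padé approximants*, Math. USSR-Sb., 46 (1983), pp. 539–559.

[9] A. Greenbaum, *On the role of the left starting vector in the two-sided Lanczos algorithm and nonsymmetric linear system solvers*, in Numerical Analysis 1997, Longman, Harlow, U.K., 1998.

[10] M. Hochbruck and C. Lubich, *Error analysis of Krylov methods in a nutshell*, SIAM J. Sci. Comput., 19 (1998), pp. 695–701.

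[11] W. Joubert, *Lanczos methods for the solution of nonsymmetric systems of linear equations*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 926–943.

[12] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge, U.K., 1995.

[13] P. Sonneveld, *On the convergence behavior of IDR(s) and related methods*, SIAM J. Sci. Comput., 34 (2012), pp. A2576–A2598.

[14] Z. Strakoš and P. Tichý, *On efficient numerical approximation of the bilinear form* $c^*A^{-1}b$, SIAM J. Sci. Comput., 33 (2011), pp. 565–587.

[15] C. H. Tong and Q. Ye, *Analysis of the finite precision bi-conjugate gradient algorithm for nonsymmetric linear systems*, Math. Comp., 69 (2000), pp. 1559–1575.

[16] F. Wegner, *Bounds on the density of states in disordered systems*, Z. Phys. B, 44 (1981), pp. 9–15.

[17] L. Zhou and H. F. Walker, *Residual smoothing techniques for iterative methods*, SIAM J. Sci. Comput., 15 (1994), pp. 297–312.
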